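# How Much Faster Can Stochastic Quasi-Newton Methods Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic quasi-Newton (SQN) method SpiderSQN has a stochastic first-order oracle (SFO) bound of $O(n+n^{1/2}\epsilon^{-2})$ for finding an $\epsilon$-stationary point of a nonconvex sum of $n$ functions. Its momentum variants have the same bound. The analysis uses only that the quasi-Newton matrices have eigenvalues in a fixed interval $[\sigma_{\min},\sigma_{\max}]$. We determine, up to logarithmic factors, the best bound that this hypothesis allows when the objective has a Lipschitz Hessian. For mean-square smooth components it is
$$n^{1/2}\epsilon^{-2}\min\{1,n\epsilon\}^{(1-p)/2},\qquad p=\Big(1+\tfrac4\pi\arctan\sqrt{\sigma_{\min}/\sigma_{\max}}\Big)^{-1}.$$
Thus the SpiderSQN bound is optimal for $n\ge1/\epsilon$. For polynomially smaller $n$, it can be improved polynomially, however wide the eigenvalue interval is. For ordinary first-order methods obeying the linear-span rule, we obtain the tight bound $\min\{n^{1/2}\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\}$, even when every component is smooth.

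## 1 Introduction

We consider the nonconvex finite-sum problem
$$\min_{x\in\mathbb R^d}f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{P}$$
Zhang, Huang, Deng and Huang (2020) solve (P) by moving along directions $H_kv_k$. Here $v_k$ is the SPIDER gradient estimator (Fang et al., 2018), and $H_k$ is a quasi-Newton matrix that may depend on the same mini-batch. Assuming $\sigma_{\min}I\preceq H_k\preceq\sigma_{\max}I$, they obtain the bound $O(n+n^{1/2}\epsilon^{-2})$. They also propose three momentum schemes, which help in their experiments but leave the bound unchanged.

Their lower bound appears to explain this, but it places no limit on how fast the Hessian changes. All three of their test problems have Lipschitz Hessians. On such problems momentum can improve the exponents of first-order methods. The known proofs of this use one fixed inner product, whereas $H_k$ may change by a constant factor at every step. This raises a question.

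> If the Hessian is Lipschitz and only the eigenvalue bounds on $H_k$ are known, what is the SFO complexity of methods that move along the directions $H_kv_k$?

Write $\chi=\sigma_{\max}/\sigma_{\min}$. Both exponents in the answer depend continuously on $\chi$. For $n\le1/\epsilon$, the complexity is $n^{3/4}\epsilon^{-7/4}$ at $\chi=1$ and $n^{7/10}\epsilon^{-9/5}$ at $\chi=3$. The exponents approach those of SpiderSQN as $\chi\to\infty$. Table 1 compares the results, and our contributions are the following.

1. We give an SQN method with epochwise momentum that attains the bound in the abstract, up to logarithms, for every $\chi$.
2. We prove a matching lower bound. It allows arbitrary momentum, line searches, memory, sampling and variance reduction.
3. We prove the lower bound for $\chi=1$ with individually smooth components. The threshold $n\approx1/\epsilon$ therefore also holds under the smoothness assumption of Zhang et al.

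**Table 1.** SFO complexity with a Lipschitz Hessian, for $n\le\epsilon^{-4}$. Logarithms are omitted.

| Result | Matrices | $n\le1/\epsilon$ | $n\ge1/\epsilon$ |
|---|---|---|---|
| SpiderSQN and its momentum variants (Zhang et al., 2020) | any $\chi$ | $O(n^{1/2}\epsilon^{-2})$ | $O(n^{1/2}\epsilon^{-2})$ |
| Agarwal et al. (2017); Allen-Zhu and Li (2018) | none | $O(n^{3/4}\epsilon^{-7/4})$ | $O(n\epsilon^{-3/2})$ |
| **Theorem 1** | any $\chi$ | $O(n^{1-p/2}\epsilon^{-(3+p)/2})$ | $O(n^{1/2}\epsilon^{-2})$ |
| **Theorem 2** | any $\chi$ | $\Omega(n^{1-p/2}\epsilon^{-(3+p)/2})$ | $\Omega(n^{1/2}\epsilon^{-2})$ |
| **Theorem 3** (each $f_i$ smooth) | $H_k=I$ | $\Omega(n^{3/4}\epsilon^{-7/4})$ | $\Omega(n^{1/2}\epsilon^{-2})$ |

## 2 Preliminaries

We first fix the problem class and the class of methods.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. An *SFO call* at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$.

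**Assumption 1.** $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 3.** $\nabla^2f$ is $\rho$-Lipschitz in the operator norm.

**Assumption 4.** Given a vector $v$, a *direction routine* returns $Hv$, where $H$ is symmetric and $\sigma_{\min}I\preceq H\preceq\sigma_{\max}I$, with $\sigma_{\min}>0$. The matrix may depend on $v$ and on the whole past, but not on future samples.

Assumption 2 holds if every $f_i$ is $L$-smooth. It is also the condition verified in the lower-bound proof of Zhang et al. We take Assumption 4 as a hypothesis. Safeguards that enforce such bounds for damped L-BFGS are given by Lotfi et al. (2020).

**Definition 2.** Let $\mathcal G$ be the span of the component gradients received so far, and let $\mathcal D$ be the span of the directions received so far. An *SQN method* sends only vectors of $\mathcal G$ to the direction routine, and its query points and output lie in $x_0+\mathcal D$. It may choose indices and coefficients by any deterministic or random rule. Only SFO calls are counted.

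This class contains SpiderSQN and its momentum variants. For $\chi=1$ it is the usual class of linear-span first-order methods.

Rescaling the directions does not change $\mathcal D$, so we assume $\sigma_{\min}+\sigma_{\max}=2$. Put
$$\delta=\frac{\chi-1}{\chi+1},\qquad\psi=\arcsin\delta,\qquad p=\frac{\pi}{2(\pi-\psi)}\in[\tfrac12,1).$$
This is the exponent $p$ of the abstract. Every returned direction satisfies
$$\|Hv-v\|\le\delta\|v\|.\tag{1}$$

### 2.1 First-Order Methods for Nonconvex Optimization

With a Lipschitz Hessian, Agarwal et al. (2017) obtain $\tilde O(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ using Hessian-vector products. Allen-Zhu and Li (2018) obtain the same bound using gradients. The finite-sum lower bounds of Fang et al. (2018) and Zhou and Gu (2019) do not prescribe $\rho$. Those of Emmenegger et al. (2022) for Lipschitz Hessians grow as $\epsilon^{-3/2}$. We know of no earlier lower bound of order $n^{3/4}\epsilon^{-7/4}$.

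For $n=1$, Carmon et al. (2021) proved $\Omega(\epsilon^{-12/7})$. We understand that D. Zhou (2026) has since reached $\epsilon^{-7/4}$ using a chain of blocks, although we have not consulted that work. We claim no novelty for the case $n=\chi=1$ or for chaining blocks. Our gates follow Carmon et al. (2020).

### 2.2 SQN Methods and Variable Preconditioning

Eigenvalue bounds are the standard hypothesis in nonconvex SQN analysis (Wang et al., 2017). Knyazev and Lashuk (2007) describe the directions that such bounds allow. They show that variable preconditioning can reduce conjugate gradients to steepest descent.

Inequality (1) is also the model of relative gradient error, for which Kornilov et al. (2023) retain acceleration when $\delta$ is small. Vasin and Gasnikov (2026) use potential theory to show that a fixed relative error rules out the classical accelerated rate on convex quadratics. The polynomial estimate in our Lemma 5 is a weighted bound of that kind. Our claims concern nonconvex finite sums, not the convex deterministic case.

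### 2.3 Momentum Acceleration

Momentum applied between epochs appears in Catalyst (Lin et al., 2015) and Katyusha X (Allen-Zhu, 2018). We use a fractional difference as the momentum kernel. This is a discrete form (Lubich, 1986) of the constant-phase feedback loop of Bode (1945), and we analyse it by a small-gain argument. We also use relative-error proximal steps (Solodov and Svaiter, 1999). The principle that failure of a convex method exposes negative curvature is due to Carmon et al. (2017).

## 3 A Faster SQN Method for Nonconvex Optimization

### 3.1 A Spider Quasi-Newton Epoch

The basic routine is one epoch of SpiderSQN with the normalized steps of Fang et al. It acts on
$$F(z)=\phi(z)+\tfrac\lambda2\|z-w\|^2,\qquad\phi=\tfrac1n\textstyle\sum_i\phi_i .$$

**Algorithm 1 (Epoch).** Input: $F$, a point $z_0$, an accuracy $\eta$, and an integer $q$.

1. Compute $v_0=\nabla\phi(z_0)$.
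2. For $k=0,\dots,q-1$:
   - If $\|v_k+\lambda(z_k-w)\|\le\delta\|v_k\|+3\eta$, leave the loop.
   - Set $d_k=H_kv_k+\lambda(z_k-w)$ and $z_{k+1}=z_k-\frac{\eta}{2L}\,d_k/\|d_k\|$.
   - Draw a batch $\xi$ of $q$ independent uniform indices. Set $v_{k+1}=v_k+\nabla\phi_\xi(z_{k+1})-\nabla\phi_\xi(z_k)$, where $\phi_\xi$ is the batch average.
3. Let $z$ be the last point reached. Using all components, test
$$\text{(a) }\ \|\nabla F(z)\|\le\delta\|\nabla\phi(z)\|+5\eta,\qquad\text{(b) }\ F(z)\le F(z_0)-\frac{q\eta^2}{4L}.$$
Return $z$ if either holds. Otherwise repeat from $z_0$ with fresh samples.

### 3.2 An Inexact Proximal Step

Set
$$\lambda=L/\sqrt n,\qquad\mu=\sqrt{\rho\epsilon},\qquad\kappa=\lambda/\mu .$$
Momentum is used only when $\kappa>4$. In that case, define the margin $\omega=(1-\delta)/(4\ln\kappa)$.

The next routine works on a rescaled copy of $f$ that is close to the quadratic model of $f$ at $x$.

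**Algorithm 2 (Prox).** Input: $x$, $g=\nabla f(x)\neq0$, a center $w$, and a tolerance $\tau>0$.

1. Set $q=\lceil2000\sqrt n/\omega^2\rceil$, $\ \Gamma=\|g\|+L\|w\|$, $\ \bar r=\|w\|+q\Gamma/L$ and $t=\tau/(\rho\bar r^2)$. Define $F$ using
$$\phi_i(u)=t^{-2}f_i(x+tu)+(1-t^{-1})\langle g,u\rangle .$$
2. Set $u=w$. While $\gamma:=\|\nabla F(u)\|>\max\{(\delta+\omega)\|\nabla\phi(u)\|,\tau\}$:
   - Let $z=\mathrm{Epoch}(F,u,\omega\gamma/10,q)$.
   - If (b) holds, return the *curvature direction* $z-u$. Otherwise set $u=z$.
3. Return the *point* $u$.

### 3.3 Epochwise Fractional Momentum

Define $\theta\in(1,2)$ by $\sin(\pi\theta/2)=\delta+2\omega$, and put $\alpha=\kappa^{-1/\theta}\le\frac12$. The momentum coefficients $c_j$ are given by
$$W(\zeta):=\big(1-(1-\alpha)^2\zeta\big)^\theta=1-\sum_{j\ge1}c_j\zeta^j .$$
Let $\nu=c_0\omega\mu$ and $r=\nu/\rho$. The constant $c_0\in(0,1]$ depends only on $\chi$ and is chosen in Lemma 3.

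**Algorithm 3.** Start from $x=x_0$.

If $\kappa\le4$, repeat $x\leftarrow\mathrm{Epoch}(f,x,(1-\delta)\epsilon/5,\lceil\sqrt n\rceil)$, with no proximal term, until (a) holds. Output $x$.

If $\kappa>4$, repeat the following *stage*.

1. Compute $g=\nabla f(x)$. If $\|g\|\le\epsilon$, output $x$. Otherwise set $K=\lceil\alpha^{-1}\ln(\|g\|/(\alpha\mu r))\rceil$.
2. For $k=0,\dots,K$, call Prox with center and tolerance
$$w_k=\sum_{j=1}^kc_ju_{k-j},\qquad\tau_k=\mu r+\nu\|w_k\|.$$
   - If it returns a curvature direction $s$, set $V=\operatorname{span}\{s\}$ and go to step 4.
   - Otherwise call the returned point $u_k$. If $\|\nabla f(x+u_k)\|\le\epsilon$, output $x+u_k$.
3. Set $V=\operatorname{span}\{u_0,\dots,u_K\}$.
4. Estimate the restriction of $\nabla^2f(x)$ to $V$ by forward differences of $\nabla f$ along an orthonormal basis, with increment $r/(3\sqrt{K+1})$. Call the symmetrized estimate $\tilde Q$.
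5. Let $\tilde u$ minimize $\langle g,u\rangle+\frac12\langle u,\tilde Qu\rangle$ over $u\in V$ with $\|u\|\le r$. Set $x\leftarrow x+\tilde u$.

## 4 Convergence Analysis

The proofs are in the appendices. Define
$$\mu_*=\min\Big\{\sqrt{\rho\epsilon},\frac L{\sqrt n}\Big\},\qquad\mathcal T_p=\frac{\sqrt n\,L\Delta}{\epsilon^2}\,\min\Big\{1,\frac{n\rho\epsilon}{L^2}\Big\}^{(1-p)/2}.$$
The conditions on $\epsilon$ below hold for all sufficiently small $\epsilon$.

### 4.1 Convergence of the Faster SQN Method

**Theorem 1.** *Let Assumptions 1–4 hold and let $\epsilon^2\le\Delta\mu_*$. Algorithm 3 is an SQN method, and almost surely it stops at an $\epsilon$-stationary point. Its expected number of SFO calls is at most $C_\chi\ell^9\,\mathcal T_p$, where $C_\chi$ depends only on $\chi$ and*
$$\ell=\ln\Big(e+\frac{L\Delta}{\epsilon^2}+\frac{L^2}{\rho\epsilon}\Big).$$

### 4.2 The Lower Bound

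**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $\chi\ge1$ and $L,\rho,\Delta,\epsilon>0$ satisfy $\epsilon^2\le c\Delta\mu_*$. Then some problem (P) and direction routine satisfy Assumptions 1–4 and force every SQN method, on every run, to make at least $c\,\mathcal T_p$ SFO calls before $x_0+\mathcal D$ contains an $\epsilon$-stationary point. Each $f_i$ in this problem has a $\rho$-Lipschitz Hessian.*

**Theorem 3.** *Theorem 2 also holds with $\mathcal T_{1/2}$ in place of $\mathcal T_p$, with $H=I$ at every call, and with every $f_i$ individually $L$-smooth.*

**Remark 1.** For $n\ge L^2/(\rho\epsilon)$, the quantity $\mathcal T_p$ is the SpiderSQN bound, and no momentum scheme can improve its order. For smaller $n$, Theorem 1 gains the factor $(L^2/(n\rho\epsilon))^{(1-p)/2}$, up to logarithms. The threshold does not depend on $\chi$. The gain does, since $1-p\sim4/(\pi\sqrt\chi)$ for large $\chi$.

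**Remark 2.** Theorem 2 uses the worst matrices allowed by Assumption 4. It limits what can be proved from eigenvalue bounds alone, and a particular update such as L-BFGS may do better. Both lower bounds concern the methods of Definition 2 in unrestricted dimension.

### 4.3 Computational Complexity

Besides its gradient evaluations, an inner iteration needs one product $H_kv_k$ and $O(d)$ operations. A stage stores $O(K)$ vectors. It spends $O(K^2d)$ operations on momentum and on forming $\tilde Q$, and it solves one trust-region problem of dimension at most $K+1$. We assume exact arithmetic and have not optimized constants or logarithms.

## 5 Conclusion

We determined the SFO complexity of SQN methods on mean-square smooth finite sums with a Lipschitz Hessian, up to logarithmic factors. Momentum improves on the SpiderSQN bound below the threshold $n\approx L^2/(\rho\epsilon)$, by an amount fixed by the eigenvalue ratio. For individually smooth components with $\chi>1$, our bounds below the threshold are $\mathcal T_{1/2}$ and $\mathcal T_p$, and the exact answer remains open. The results are theoretical, and we make no claim about the practical speed of Algorithm 3.

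## Appendix A. Proof of Theorem 1

In this appendix, $C$ and $C_1$ denote constants that depend only on $\chi$, and not on $c_0$. Within a stage we write
$$Q=\nabla^2f(x),\qquad m(u)=\langle g,u\rangle+\tfrac12\langle u,Qu\rangle .$$
Put $\delta_1=\delta+\omega$ and $\delta_2=\delta+2\omega$. Both are at most $(1+\delta)/2$.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let the $\phi_i$ satisfy Assumption 2, and let $0\le\lambda\le L$. Algorithm 1 returns after $O(n+q^2)$ expected SFO calls, and $\|z-z_0\|\le q\eta/(2L)$.*

*Proof.* If the loop test fails, then $\|d_k\|>3\eta$ by (1), so the step is defined. The distance bound follows from the step length.

Consider one attempt, and let $e_k=v_k-\nabla\phi(z_k)$, held constant after the loop ends. This is a martingale, because $z_{k+1}$ is fixed before its batch is drawn. Each increment has conditional second moment at most $L^2(\eta/2L)^2/q$. Hence $\mathbb E\|e_q\|^2\le\eta^2/4$. By Doob's inequality, $\max_k\|e_k\|\le\eta$ with probability at least $3/4$. We show that the attempt succeeds on this event.

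If the loop is left at step $k$, then
$$\|\nabla F(z_k)\|\le\delta\|v_k\|+4\eta\le\delta\|\nabla\phi(z_k)\|+5\eta,$$
which is (a).

Otherwise, write $G=\nabla F(z_k)$. We have $\|G\|>\delta\|v_k\|+2\eta$, and therefore $\|d_k-G\|\le\delta\|v_k\|+\eta\le\|G\|-\eta$. It follows that
$$2\langle G,d_k\rangle\ge\|d_k\|^2+\|G\|^2-(\|G\|-\eta)^2\ge\|d_k\|^2+\eta^2\ge2\eta\|d_k\| .$$
Since $F$ is $2L$-smooth, the step decreases $F$ by at least $\eta^2/(4L)$. After $q$ such steps, (b) holds.

Each attempt costs $O(n+q^2)$ calls, and the expected number of attempts is at most $4/3$. ∎

**Lemma 2.** *Algorithm 2 runs at most $1+\log_2(1+\Gamma/\tau)$ epochs. A returned curvature direction $s$ satisfies $\langle s,Qs\rangle<-\frac\lambda2\|s\|^2$. A returned point $u$ satisfies*
$$\|g+Qu+\lambda(u-w)\|\le\delta_1\|g+Qu\|+2\tau .\tag{2}$$

*Proof.* The $\phi_i$ satisfy Assumption 2, and $\nabla\phi(u)=g+(\nabla f(x+tu)-g)/t$. Thus the first value of $\gamma$ is at most $\Gamma$. Assumption 3 gives
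$$\|\nabla\phi(u)-g-Qu\|\le\tau/2\qquad\text{for }\|u\|\le\bar r.\tag{3}$$

Suppose that an epoch ends with (a), and that the loop continues with the value $\gamma'$. Then $\gamma'\le\delta\gamma'/\delta_1+\omega\gamma/2$, so $\gamma'\le\gamma/2$. This bounds the number of epochs. By Lemma 1, the total displacement is at most $q\Gamma/L$. All accepted points therefore lie in the ball where (3) holds. The exit test and (3) give (2).

Now suppose that (b) holds, and put $s=z-u$. The choice of $q$ gives $F(z)-F(u)\le-5\gamma^2/\lambda$. If $\langle s,Qs\rangle\ge-\frac\lambda2\|s\|^2$, then (3) and $\tau<\gamma$ would give
$$F(z)-F(u)\ge-2\gamma\|s\|+\tfrac\lambda4\|s\|^2\ge-4\gamma^2/\lambda,$$
a contradiction. ∎

**Lemma 3.** *Let $c_0$ be sufficiently small. Suppose that Prox returns points $u_0,\dots,u_K$, and let $V$ be their span. If*
$$m(u)>-\nu r^2/2\qquad\text{for all }u\in V\text{ with }\|u\|\le r,\tag{4}$$
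*then $\|\nabla f(x+u_k)\|\le\epsilon$ for some $k$.*

*Proof.* **Step 1: consequences of (4).** Let $P$ be the orthogonal projector onto $V$, and let $B=PQP+\nu I$, acting on $V$. Adding (4) at $re$ and $-re$, for unit vectors $e\in V$, shows that $B\succeq0$.

Put $\mu_1=\lambda W(1)$. Since $\lambda\alpha^\theta=\mu$, we have $\mu\le\mu_1\le4\mu$. Let $u_*=-(B+\mu_1I)^{-1}Pg$. Then
$$\|u_*\|\le r.\tag{5}$$
Otherwise $e=u_*/\|u_*\|$ would satisfy $\langle g,e\rangle\le-r(\langle e,Be\rangle+\mu_1)$. This gives $m(re)\le-\mu_1r^2$, contrary to (4).

**Step 2: restriction to $V$.** Define
$$G_k=g+Qu_k,\qquad D_k=\lambda(w_k-u_k),\qquad Z_k=Pg+Bu_k,\qquad E_k=Z_k-D_k .$$
By (2), $\|G_k-D_k\|\le\delta_1\|G_k\|+2\tau_k$. In particular,
$$\|G_k\|\le C(\|D_k\|+\tau_k).\tag{6}$$
Move $G_k$ toward $D_k$ by the distance $2\tau_k/(1-\delta_1)$, stopping if $D_k$ is reached. The resulting vector $G'_k$ satisfies $\|G'_k-D_k\|\le\delta_1\|G'_k\|$. Since $D_k\in V$,
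$$\|PG'_k-D_k\|^2=\|G'_k-D_k\|^2-\|(I-P)G'_k\|^2\le\delta_1^2\|PG'_k\|^2 .$$
Using $Z_k=PG_k+\nu u_k$, we obtain
$$\|E_k\|\le\delta_1\|Z_k\|+C(\tau_k+\nu\|u_k\|).\tag{7}$$

**Step 3: weighted norms.** Let $\beta=1/(1-\alpha)$. For a sequence $y_0,\dots,y_K$, write
$$\hat y(\zeta)=\sum_{k=0}^Ky_k\zeta^k,\qquad\|y\|_K^2=\frac{\sum_{k=0}^K\beta^{2k}\|y_k\|^2}{\sum_{k=0}^K\beta^{2k}} .$$
Identities between generating functions are understood modulo $\zeta^{K+1}$. Suppose that a matrix function is analytic near the disk $|\zeta|\le\beta$ and has norm at most $M$ there. By Parseval's identity on $|\zeta|=\beta$, multiplying $\hat y$ by it increases $\|y\|_K$ by at most the factor $M$.

On this disk, $1-(1-\alpha)^2\zeta$ has real part at least $\alpha$ and modulus at most $2$. Hence
$$\mu/\lambda\le|W|\le4,\qquad|\arg W|\le\pi\theta/2 .$$
Since $\hat w=(1-W)\hat u$ and $\hat D=-\lambda W\hat u$, we get
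$$\|w\|_K\le5\|u\|_K,\qquad\mu\|u\|_K\le\|D\|_K.\tag{8}$$
Put $\Xi=\mu r+\nu\|u\|_K$. Then (6)–(8) give
$$\|E\|_K\le\delta_1\|Z\|_K+C\Xi,\qquad\|G\|_K\le C(\|D\|_K+\Xi).\tag{9}$$

**Step 4: the gain of the momentum loop.** We have $\hat Z=Pg/(1-\zeta)+B\hat u$ and $\hat E=\hat Z+\lambda W\hat u$. Eliminating $\hat u$ yields
$$\hat Z=S(\zeta)\frac{Pg}{1-\zeta}+(I-S(\zeta))\hat E,\qquad S=\lambda W(\lambda WI+B)^{-1}.$$
If $b\ge0$ and $|\arg z|\le\pi\theta/2$, then $|z+b|\ge\sin(\pi\theta/2)\max\{|z|,b\}$. Diagonalizing $B$ therefore shows that $\|S\|$ and $\|I-S\|$ are at most $1/\delta_2$ on the disk.

Split the first term as
$$\frac{S(1)Pg}{1-\zeta}+\frac{S(\zeta)-S(1)}{1-\zeta}\,Pg .$$
The first part represents the constant sequence $-\mu_1u_*$, whose norm is at most $4\mu r$ by (5). The second part is analytic on the disk and bounded by $2\|g\|/(\delta_2\alpha)$ on its boundary. By the choice of $K$, its coefficient sequence has norm at most
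$$\frac{2\|g\|\beta^{-K}}{\delta_2\alpha}\le\frac{2\mu r}{\delta_2}.$$
Consequently $\delta_2\|Z\|_K\le6\mu r+\|E\|_K$. Since $\delta_2-\delta_1=\omega$, inequality (9) gives $\|Z\|_K\le C\Xi/\omega$. Hence
$$\mu\|u\|_K\le\|D\|_K\le\|Z\|_K+\|E\|_K\le C_1\Xi/\omega.\tag{10}$$

**Step 5: conclusion.** Take $c_0\le1/(2C_1)$. Then (10) gives $\nu\|u\|_K\le\Xi/2$, so $\Xi\le2\mu r=2c_0\omega\epsilon$. By (9) and (10), $\|G\|_K+\mu\|u\|_K\le Cc_0\epsilon$. Decrease $c_0$ until this is at most $\epsilon/2$.

Some index $k$ then satisfies $\|G_k\|^2+\mu^2\|u_k\|^2\le\epsilon^2/4$. For this index,
$$\|\nabla f(x+u_k)\|\le\|G_k\|+\tfrac\rho2\|u_k\|^2\le\tfrac\epsilon2+\tfrac\epsilon8 .\qquad∎$$

### A.2 Proof of Theorem 1

Every vector sent to the direction routine is a linear combination of component gradients. Every displacement is a linear combination of returned directions. Thus Algorithm 3 is an SQN method.

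**The case $\kappa\le4$.** Condition (a) implies $\|\nabla f\|\le\epsilon$. Every other epoch decreases $f$ by at least $\sqrt n\epsilon^2/(CL)$. By Lemma 1, the expected cost is $O(n+\sqrt nL\Delta/\epsilon^2)$. This is $O(\mathcal T_p)$, because $\kappa\le4$ and $\epsilon^2\le\Delta L/\sqrt n$.

**The case $\kappa>4$.** Consider a stage that reaches step 4. The minimum of $m$ over $\{u\in V:\|u\|\le r\}$ is at most $-\nu r^2/2$. If Prox returned a curvature direction, this follows from Lemma 2 and $\nu\le\lambda/2$. Otherwise it follows from Lemma 3.

Each difference quotient in step 4 has error at most $\nu/(6\sqrt{K+1})$. Hence $\tilde Q$ has operator-norm error at most $\nu/6$, and $m(\tilde u)\le-\nu r^2/3$. By Assumption 3,
$$f(x+\tilde u)-f(x)\le-\frac{\nu r^2}3+\frac{\rho r^3}6=-\frac{(c_0\omega)^3\epsilon^2}{6\mu}.$$
There are therefore $O(\ell^3\mu\Delta/\epsilon^2)$ stages. Since $f$ decreases, $\|g\|^2\le2L\Delta$ in each of them.

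The definitions give $1/p-\theta=\frac2\pi(\arcsin\delta_2-\arcsin\delta)\le C\omega$. Hence $1/\alpha\le\kappa^{p+C\omega}\le C\kappa^p$, and $K=O(\ell\kappa^p)$. Also,
$$\Gamma/\tau_k\le\|g\|/(\mu r)+L/\nu,$$
so each call to Prox runs $O(\ell)$ epochs. Conditionally on the past, each epoch has expected cost $O(n\ell^4)$. The other evaluations in a stage cost $O(nK)$. The total is
$$O\big(\ell^9\,n\kappa^p\mu\Delta/\epsilon^2\big)=O(\ell^9\,\mathcal T_p).\qquad∎$$

## Appendix B. Proofs of the Lower Bounds

We construct quadratic blocks that take many calls to solve, and then link them by smooth gates. The auxiliary notation here is independent of Appendix A, and all constants are absolute.

### B.1 Chaining Hard Blocks

A *block* is a Euclidean space $\mathcal E$ together with:

- symmetric operators $A_1,\dots,A_n$ whose mean $A$ satisfies $A\succeq I$;
- an orthogonal operator $R$ with $\langle v,Rv\rangle\ge\cos\psi\,\|v\|^2$ for all $v$;
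- an orthogonal projector $\Pi$ that commutes with $A$;
- vectors $a,b\in\ker\Pi$ with $\|a\|\le1000$, $\|b\|=1$ and $\langle b,A^{-1}a\rangle=4$.

For a sequence of indices $i_1,i_2,\dots$, define
$$X_0=\operatorname{span}\{Ra\},\qquad X_t=X_{t-1}+RA_{i_t}X_{t-1}.$$
The block is *$T$-hard* if, for every index sequence and every $t<T$,
$$\langle b,y\rangle\le\|\Pi y\|\qquad\text{for all }y\in X_t.\tag{11}$$

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth function $\Phi\ge0$ whose derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-3\cdot10^6,3\cdot10^6]$. For $x=(x_1,\dots,x_M)\in\mathcal E^M$, put
$$h(y)=\langle b,y\rangle-\sqrt{1+\|\Pi y\|^2},\qquad s_0=1,\qquad s_j=\Psi(h(x_j)),$$
and define
$$F_i(x)=\sum_{j=1}^M\Big[\tfrac12\langle x_j,A_ix_j\rangle-s_{j-1}\Phi(\langle a,x_j\rangle)\Big],\qquad F=\frac1n\sum_iF_i.\tag{12}$$

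Let $R$ act on each factor of $\mathcal E^M$. The direction routine returns $d=\cos\psi\,Rv$, which satisfies $\|d-v\|\le\delta\|v\|$. If $d=v$, take $H=I$. Otherwise let $J$ be a symmetric orthogonal matrix mapping $v/\|v\|$ to $(d-v)/\|d-v\|$, and take
$$H=I+\frac{\|d-v\|}{\|v\|}J .$$
Then $Hv=d$ and Assumption 4 holds. This reflection argument is from Knyazev and Lashuk (2007, Lemma 2.3).

**Lemma 4.** *Suppose that the block is $T$-hard. If an SQN method starts at the origin and has made fewer than $MT$ calls on (12), then $\|\nabla F(x)\|>1$ for every $x\in\mathcal D$.*

*Proof.* **Some gate is closed.** Divide the calls into phases of length $\lceil T\rceil$. We claim that after $t<T$ calls of phase $j$,
$$\mathcal D\subseteq R\mathcal G\subseteq\mathcal E^{j-1}\times X_t\times\{0\}^{M-j},\tag{13}$$
where $X_t$ is formed from the indices used in that phase. The first inclusion follows from the choice of routine. The second holds at the start.

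Take $x$ in the space on the right of (13). By (11), $h(x_l)<0$ for every $l\ge j$, so these gates and their gradients vanish. The $j$-th part of $\nabla F_i(x)$ is therefore $A_ix_j$ plus a multiple of $a$, and all later parts are zero. Thus a call replaces $X_t$ by $X_{t+1}$ in (13). The space reached at the end of a phase is contained in the starting space of the next phase. This proves the claim by induction.

After fewer than $MT$ calls, every $x\in\mathcal D$ therefore has $s_j=0$ for some $j\le M$.

**A closed gate forces a large gradient.** Let $j$ be the first index with $s_j<1$, and write $y=x_j$. The $j$-th part of $\nabla F(x)$ is
$$G=Ay-\beta a-\gamma b+\frac{\gamma\,\Pi y}{\sqrt{1+\|\Pi y\|^2}} .$$
Here $\beta=\Phi'(\langle a,y\rangle)\in[0,1]$ and $\gamma=\Psi'(h(y))\Phi(\langle a,x_{j+1}\rangle)\ge0$, with $\gamma=0$ if $j=M$.

Suppose that $\|G\|\le1$. Pairing $G$ with $\Pi y$ gives $\|\Pi y\|\le1$. Since $h(y)<1$, it follows that $\langle b,y\rangle<3$. Pairing $G$ with $A^{-1}b\in\ker\Pi$ now gives
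$$4\beta+\gamma\langle b,A^{-1}b\rangle<4.\tag{14}$$
By Cauchy–Schwarz, $\langle a,A^{-1}a\rangle\langle b,A^{-1}b\rangle\ge16$. Hence $4\gamma\le\|a\|^2$. Finally, pairing $G$ with $A^{-1}a$ gives
$$|\langle a,y\rangle|\le\|a\|^2+4\gamma+\|a\|\le3\cdot10^6 .$$
Thus $\beta=1$, which contradicts (14). ∎

### B.2 Two Hard Blocks

Both constructions use the following consequence of Cauchy–Schwarz.

**Half-support fact.** If a real vector vanishes on at least half of its coordinates, then its projection onto the constant vectors is no longer than its projection onto their orthogonal complement.

**Lemma 5.** *For $\kappa\ge4$, there is an $(n\kappa^p/2)$-hard block with $\frac1n\sum_i\|A_iy\|^2\le n\kappa^2\|y\|^2$ for all $y$.*

*Proof.* **A polynomial estimate.** Let $N=\lceil\kappa^p\rceil$, and let $\mathcal L$ be the closure of the lens
$$\Big\{\frac{1+\kappa v}{1+v}:\ v\in\mathbb C\setminus\{0\},\ |\arg v|\le\psi\Big\}.$$
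Since $\operatorname{Re}v\ge0$, every $z\in\mathcal L$ satisfies $1\le|z|\le\kappa$ and $|z-\kappa|\le\kappa$. The arguments of $1+\kappa v$ and $1+v$ both lie between $0$ and $\arg v$, so also $|\arg z|\le\psi$.

The map $u=(z-1)/(z-\kappa)$ sends the complement of $\mathcal L$ in the Riemann sphere onto the sector $|\arg u|<\pi-\psi$. Hence $w=u^p$ sends it onto the right half-plane. We have $w(\infty)=1$ and $w(0)=w_0:=\kappa^{-p}\le\frac12$.

For a complex polynomial $Q$ of degree less than $N$, consider
$$(1-zQ(z))\Big(\frac{1-w}{1+w}\Big)^N\Big(\frac{2w_0}{w+w_0}\Big)^2 .$$
This function is analytic outside $\mathcal L$, including at infinity, since $1-w=O(1/z)$. On the boundary, $w$ is imaginary or infinite, so the middle factor has modulus one. The last factor has modulus
$$\frac4{1+|\kappa u|^{2p}}\le\frac8{1+|\kappa u|}\le\frac8{|z|}.$$
The maximum principle, applied at $z=0$, gives
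$$\max_{z\in\mathcal L}\Big|\frac1z-Q(z)\Big|\ge\frac18\Big(\frac{1-w_0}{1+w_0}\Big)^N\ge\frac18\,9^{-w_0N}\ge\frac1{216}.$$

Let $E(z)=1/z-Q_*(z)$ be the error of a best uniform approximation on $\mathcal L$, and let $m=\max_{\mathcal L}|E|\ge1/216$. We use the standard characterization of best approximation (Rivlin and Shapiro, 1961). It provides finitely many points $z_1,\dots,z_D\in\mathcal L$ with $|E(z_l)|=m$, and positive weights $\nu_l$ summing to one, such that
$$\sum_l\nu_l\overline{E(z_l)}\,Q(z_l)=0\qquad\text{whenever }\deg Q<N.\tag{15}$$

**One copy.** Regard $\mathbb C^D$ as a real Euclidean space. Define
$$A_\circ=\operatorname{diag}(|z_l|),\qquad R_\circ=\operatorname{diag}(z_l/|z_l|),$$
$$a_\circ=\frac4mR_\circ^{-1}(\sqrt{\nu_l})_l,\qquad b_\circ=\frac1m\big(\sqrt{\nu_l}E(z_l)\big)_l .$$
Then $I\preceq A_\circ\preceq\kappa I$, and $R_\circ$ satisfies the angle condition. Moreover $\|a_\circ\|\le864$ and $\|b_\circ\|=1$. By (15),
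$$\langle b_\circ,A_\circ^{-1}a_\circ\rangle=4,\qquad b_\circ\perp(R_\circ A_\circ)^kR_\circ a_\circ\quad(0\le k<N).$$

**The block.** Take $\mathcal E=(\mathbb C^D)^n$. Let $A_i$ act as $nA_\circ$ on the $i$-th copy and as zero on the others. Let $R$ act as $R_\circ$ on every copy. Put
$$a=n^{-1/2}(a_\circ,\dots,a_\circ),\qquad b=n^{-1/2}(b_\circ,\dots,b_\circ),$$
and let $\Pi$ subtract the mean of the copies. These data form a block with the stated norm bound.

Suppose that index $i$ occurs $t_i$ times among $i_1,\dots,i_t$. For $y\in X_t$, the $i$-th copy $y^i$ lies in the span of the vectors $(R_\circ A_\circ)^kR_\circ a_\circ$ with $k\le t_i$. If $t<nN/2$, then $t_i<N$ for at least half of the indices, and $\langle b_\circ,y^i\rangle=0$ for these. The half-support fact, applied to the vector $(\langle b_\circ,y^i\rangle)_i$, gives (11). ∎

**Lemma 6.** *For $\kappa\ge4$, there is an $(n\sqrt\kappa/6)$-hard block with $R=I$ and $\|A_i\|\le16\sqrt n\,\kappa$ for every $i$.*

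*Proof.* Let $N=\lceil\sqrt\kappa\rceil$. The coordinates of $\mathcal E$ are words over $\{1,\dots,n\}$. They are arranged in levels $1,\dots,3N-1$, where level $l$ contains the words of length $l-1$.

Let $S_i$ append the letter $i$ and annihilate the last level. Put
$$A_i=N^2\big(2I-\sqrt n\,(S_i+S_i^\top)\big),\qquad U=n^{-1/2}\textstyle\sum_iS_i .$$
Then $\|A_i\|\le4\sqrt nN^2\le16\sqrt n\kappa$, and $A=N^2(2I-U-U^\top)$.

The operator $U$ maps each level except the last isometrically into the next. Apply the smallest eigenvalue of the Dirichlet path Laplacian to the sequence of norms of the levels. This gives
$$A\succeq4N^2\sin^2\!\big(\tfrac{\pi}{6N}\big)I\succeq I .$$

Let $e_l$ be the unit vector that is constant and positive on level $l$ and zero elsewhere. The span of the $e_l$ is invariant under $A$. Let $\Pi$ project onto its orthogonal complement. On this span, $A/N^2$ is the Dirichlet path Laplacian, whose inverse has entries $l(3N-l')/(3N)$ for $l\le l'$. The unit vectors
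$$\hat a=N^{-1/2}\sum_{l=1}^Ne_l,\qquad b=N^{-1/2}\sum_{l=2N}^{3N-1}e_l$$
therefore satisfy $\langle b,A^{-1}\hat a\rangle=(N+1)^2/(12N^2)\ge1/12$. Rescale $\hat a$ to obtain $a$ with $\langle b,A^{-1}a\rangle=4$ and $\|a\|\le48$.

It remains to prove hardness. A vector of $X_t$ can be nonzero at a word on level $N+k$, $k\ge1$, only if the last $k$ letters form a subsequence of $i_1,\dots,i_t$. This follows by induction, since $A_{i_t}$ keeps a word, deletes its last letter, or appends $i_t$.

For $k\ge N$ and $t<nN/6$, the fraction of such words on level $N+k$ is at most
$$\binom tkn^{-k}\le\Big(\frac{et}{nk}\Big)^k\le\frac12 .$$
Applying the half-support fact on each level $l\ge2N$ gives
$$\langle b,y\rangle^2\le\sum_{l\ge2N}\langle e_l,y\rangle^2\le\|\Pi y\|^2 .\qquad∎$$

### B.3 Proof of Theorems 2 and 3

The nonquadratic part of (12) is the same for every $i$. Each of its terms depends on at most two consecutive factors, and has derivatives of orders one to three bounded by an absolute constant. Separating even and odd $j$ shows that its second and third derivatives have norm at most an absolute constant $C$, independently of $M$. Since $A\succeq0$ and $\Phi$ is bounded, we may also assume $F(0)-\inf F\le CM$.

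Let $c_1>0$ be a small absolute constant, and set
$$\mu=c_1\mu_*,\qquad\kappa=\frac{4L}{\sqrt n\,\mu_*}\ge4,\qquad M=\Big\lfloor\frac{\mu\Delta}{C\epsilon^2}\Big\rfloor .$$
Start at the origin, and take $f_i(x)=\frac{\epsilon^2}{\mu}F_i(\mu x/\epsilon)$.

Assumption 1 holds by the choice of $M$. Each $\nabla^2f_i$ has Lipschitz constant at most $C\mu^2/\epsilon\le\rho$. The smoothness constant is at most
$$\mu(16\sqrt n\kappa+C)\le c_1(64+C)L\le L .$$
This bound holds in the mean-square sense for the block of Lemma 5, and for each component for the block of Lemma 6.

We have $\nabla f(x)=\epsilon\nabla F(\mu x/\epsilon)$. By Lemma 4, at least $MT$ calls are needed before $\mathcal D$ contains an $\epsilon$-stationary point. If $c$ is small, the hypothesis $\epsilon^2\le c\Delta\mu_*$ gives $M\ge\mu\Delta/(2C\epsilon^2)$. For the block of Lemma 5, and $c$ small enough,
$$MT\ge c\,\frac{\mu_*\Delta}{\epsilon^2}\;n\Big(\frac L{\sqrt n\,\mu_*}\Big)^p=c\,\mathcal T_p .$$
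The block of Lemma 6 gives the same inequality with $p$ replaced by $1/2$. Since that block has $R=I$, the routine may return $v$ itself without changing $\mathcal D$. ∎

## References

- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. *STOC*, 2017.
- Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.
- Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.
- H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.*, 2020 and 2021.
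- N. Emmenegger, R. Kyng, A. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. *AISTATS*, 2022.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- A. Knyazev, I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 2007.
- N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky, A. Gasnikov. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
- S. Lotfi, T. Bonniot de Ruisselet, D. Orban, A. Lodi. Stochastic damped L-B​FGS with controlled norm of the Hessian approximation. arXiv:2012.05783, 2020.
- C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 1986.
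- T. J. Rivlin, H. S. Shapiro. A unified approach to certain problems of approximation and minimization. *J. SIAM*, 1961.
- M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
- A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- X. Wang, S. Ma, D. Goldfarb, W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM J. Optim.*, 2017.
- Q. Zhang, F. Huang, C. Deng, H. Huang. Faster stochastic quasi-Newton methods. arXiv:2004.06479, 2020.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026 (cited from memory).
- D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
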